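# On the Finite Termination of ε-Steepest Descent for the Sum of a Convex Function and a Concave Function

Claude

*Autonomous unpublished manuscript*

We give a short proof of Polyakova's convergence theorem for the ε-steepest-descent method with exact line search, applied to the sum of a finite convex function and a finite concave function in n-dimensional space. The assumptions are hers: ε is positive and the initial level set is bounded. It is shown that every step lowers the function by more than ε, so that the method reaches an ε-inf-stationary point in finitely many steps. The argument rests on a single subgradient of an auxiliary convex function.

*Key words:* Convex Functions, Concave Functions, ε-Subdifferentials, ε-Steepest Descent, Finite Termination.

## 1. Introduction

A descent method for a nonsmooth function may stall far from any stationary point, so a convergence proof must show that the steps make real progress. This paper deals with that question for functions

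$$f(x)=f_1(x)+f_2(x)$$

on the Euclidean space $E_n$, where $f_1$ is finite and convex and $f_2$ is finite and concave. For $\varepsilon\ge 0$ write

$$\partial_\varepsilon f_1(x)=\{v\in E_n \mid f_1(z)-f_1(x)\ge (v,z-x)-\varepsilon\quad \forall z\in E_n\},$$

$$\partial f_2(x)=\{w\in E_n \mid f_2(z)-f_2(x)\le (w,z-x)\quad \forall z\in E_n\}.$$

Polyakova [5] built an ε-steepest-descent method from these two sets. Her main result [5, Theorem 4] says that the stationarity measure $a_\varepsilon$, defined below, tends to zero along the iterates. Her proof extracts a convergent subsequence and writes the increment of $f_1$ as an integral. It then estimates the integrand near the limit point by Nurminski's theorem [3] on the Hausdorff continuity of the ε-subdifferential.

We shall prove the stronger statement that the method is finite, using none of these tools. The idea is to linearize $f_2$, regard the optimal value of the resulting line search as a function of its starting point, and take a subgradient of that function.

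The closest earlier argument is that of Bertsekas and Mitter [1] for the convex case $f_2=0$, where they obtained a decrease of more than ε per step. It depends on the formula

$$\max_{v\in\partial_\varepsilon f_1(x)}(v,g)=\inf_{\alpha>0}\frac{f_1(x+\alpha g)-f_1(x)+\varepsilon}{\alpha},$$

which is derived in [6, Section 23] from the theory of conjugate functions. Together with the linearization of $f_2$, this formula would also yield Theorem 1 below. It contains the main difficulty, however, and we do not use it.

The linearization itself is the basic device of the DC algorithm [4]. For the complete form of that algorithm, El Halabi, Orfanides and Hoheisel [2, Theorem 4.3] showed that a small decrease implies approximate stationarity in the sense used here. Their method solves n-dimensional subproblems rather than searching along a ray. Taking a subgradient of an optimal value function is the classical way to produce a Lagrange multiplier (see, e.g., [6, Section 29]). Our contribution is to combine these ideas into a direct proof of Polyakova's theorem.

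We quote only the following basic fact [6, Corollary 10.1.1 and Theorem 23.4]: *a finite convex function $p$ on $E_n$ is continuous, and at every point $x$ its subgradients, i.e., the vectors $u$ such that*

$$p(z)\ge p(x)+(u,z-x)\quad\forall z\in E_n, \tag{1}$$

*form a nonempty compact set.*

This fact is needed even to define the method, since it makes $\partial f_2(x)$ and $\partial_\varepsilon f_1(x)$ nonempty and compact. Indeed, the latter set contains the subgradients of $f_1$ at $x$ and is closed and convex by definition. Putting $z=x+v/\|v\|$ in that definition shows that it is bounded.

## 2. The algorithm and its convergence

We first recall the definitions of [5]. A point $x$ is *ε-inf-stationary* if $-\partial f_2(x)\subset\partial_\varepsilon f_1(x)$. Equivalently, the number

$$a_\varepsilon(x)=-\max_{w\in\partial f_2(x)}\ \min_{v\in\partial_\varepsilon f_1(x)}\|v+w\| \tag{2}$$

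is zero. The ε-derivative of $f$ in a direction $g\in E_n$ is

$$\frac{\partial_\varepsilon f(x)}{\partial g}=\max_{v\in\partial_\varepsilon f_1(x)}(v,g)+\min_{w\in\partial f_2(x)}(w,g).$$

**Theorem 1.** *Let $f$ be bounded below on $E_n$ and let $\varepsilon\ge0$. If $x,g\in E_n$ satisfy*

$$\frac{\partial_\varepsilon f(x)}{\partial g}<0, \tag{3}$$

*then*

$$\inf_{\alpha\ge0}f(x+\alpha g)<f(x)-\varepsilon .$$

**Proof.** By (3) there is a $w\in\partial f_2(x)$ such that

$$(v+w,g)<0\quad\forall v\in\partial_\varepsilon f_1(x). \tag{4}$$

Put

$$h(z)=f_1(z)+f_2(x)+(w,z-x),\qquad p(z)=\inf_{\alpha\ge0}h(z+\alpha g).$$

Since $w\in\partial f_2(x)$, we have $h\ge f$, so $p$ is finite. It is also convex, being the infimum over $\alpha\ge0$ of a function jointly convex in $(z,\alpha)$. Let $u$ be a subgradient of $p$ at $x$.

The ray from $x-g$ in direction $g$ contains the ray from $x$ in that direction, so $p(x-g)\le p(x)$. Hence (1) with $z=x-g$ gives $(u,g)\ge0$. By (4), therefore, $u-w\notin\partial_\varepsilon f_1(x)$. This means that for some $z\in E_n$

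$$f_1(z)-(u-w,z-x)<f_1(x)-\varepsilon .$$

Using in turn $f\le h$, inequality (1), $p\le h$, and the last inequality with $f_2(x)$ added to both sides, we obtain

$$\inf_{\alpha\ge0}f(x+\alpha g)\le p(x)\le p(z)-(u,z-x)\le h(z)-(u,z-x)<f(x)-\varepsilon. \qquad\blacksquare$$

Suppose that $x$ is not ε-inf-stationary. A *direction of ε-steepest descent* at $x$ is any unit vector $g$ minimizing $\partial_\varepsilon f(x)/\partial g$ over the unit sphere.

Every such direction satisfies (3). To see this, let $w_0$ attain the maximum in (2), let $v_0$ attain the corresponding minimum, and put $q=v_0+w_0\ne0$. Then $q$ is the point of the convex set $\partial_\varepsilon f_1(x)+w_0$ nearest to the origin, so

$$(v+w_0,q)\ge\|q\|^2\quad\forall v\in\partial_\varepsilon f_1(x).$$

Thus the ε-derivative along $-q/\|q\|$, which is the explicit direction given in [5], is at most $-\|q\|<0$. The same bound then holds for every minimizing direction.

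The method of [5] runs as follows. Let $\varepsilon>0$, and let $x_0\in E_n$ be a point whose level set

$$D(x_0)=\{x\in E_n\mid f(x)\le f(x_0)\}$$

is bounded. If $x_k$ is ε-inf-stationary, the method stops, and we regard all later terms of the sequence as equal to $x_k$. Otherwise it selects any direction $g_k$ of ε-steepest descent at $x_k$ and sets

$$x_{k+1}=x_k+\alpha_kg_k,\qquad \alpha_k\in\operatorname*{arg\,min}_{\alpha\ge0}f(x_k+\alpha g_k).$$

Since $f$ is continuous, $D(x_0)$ is compact. Consequently $f^*=\inf_{x\in E_n}f(x)$ is finite, each $\alpha_k$ exists, and the iterates remain in $D(x_0)$.

**Theorem 2.** *Let $\varepsilon>0$ and let $D(x_0)$ be bounded. Then the method stops at an ε-inf-stationary point $x_N$, where*

$$N\le\frac{f(x_0)-f^*}{\varepsilon}.$$

*In particular, $a_\varepsilon(x_k)=0$ for all $k\ge N$, and we have the conclusion of* [5, Theorem 4]:

$$\lim_{k\to\infty}a_\varepsilon(x_k)=0 .$$

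**Proof.** If $x_k$ is not ε-inf-stationary, then $x_k$ and $g_k$ satisfy (3), and Theorem 1 gives $f(x_{k+1})<f(x_k)-\varepsilon$. So if the method performs $m$ steps, then

$$f^*\le f(x_m)\le f(x_0)-m\varepsilon ,$$

that is, $m\le (f(x_0)-f^*)/\varepsilon$. The method therefore stops within this many steps, and it stops only at a point where $a_\varepsilon$ vanishes. $\blacksquare$
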